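\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}

\title{Rough auxiliary variables and the best possible gain from smoothing a distribution function with missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For responses missing at random given a discrete auxiliary variable, Gharbi, Jedidi, Khardani and Ouimet showed that Bernstein smoothing brings the risk of the weighted empirical distribution function below the efficiency bound by a term of order $n^{-4/3}$. We determine how large this gain can be for arbitrary estimators, in a local minimax sense. The number of cells is fixed. The propensities, the cell probabilities and the marginal density are bounded below, and that density has $s$ bounded derivatives. The conditional densities need not be smooth. Up to constant factors and an additive $O(n^{-3/2})$, the best pointwise gain is $n^{-1}$ times a $K$-functional measuring the roughness of the least favourable direction. For the integrated risk, the best gain has order $n^{-1-1/(2s+1)}$ when the conditional densities have bounded variation. However, every larger order $n^{-1-\theta}$, $0<\theta<1/(2s+1)$, is the exact optimum at some fixed law satisfying all the assumptions of Gharbi et al. For $s\geq2$, one control-variate estimator, which uses only the constants defining the model, attains all these orders, while Bernstein smoothing still gains $O(n^{-4/3})$. Along laws that vary with $n$, the gain can be of first order. With propensities at least $\pi_*$, the largest fraction of the efficiency bound that can be removed is asymptotically $\{(1-\pi_*)/(1+\pi_*)\}^2$, and two cells suffice to reach it.
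\end{abstract}

\section{Introduction}

A smooth cumulative distribution function (CDF) can be estimated a little more accurately than the empirical CDF allows. Reiss (1981) and Falk (1983) quantified the improvement for kernel estimators, and Leblanc (2012) did so for Bernstein polynomials. Golubev and Levit (1996) developed the corresponding second-order minimax theory. For a completely observed sample from a density with $s$ derivatives, the relative reduction in mean integrated squared error (MISE) has order $n^{-1/(2s+1)}$.

When responses are missing at random (MAR), the benchmark becomes the semiparametric efficiency bound of Robins et al.\ (1994) and Hahn (1998); see Berrett (2024) for first-order bounds under more general missingness patterns. With a discrete auxiliary variable $X$, the bound is reached by inverse probability weighting (IPW) with cellwise response rates. Gharbi et al.\ (2025) applied the Bernstein operator to this feasible IPW curve and obtained a relative gain of order $n^{-1/3}$, both pointwise and in MISE. They impose two smoothness conditions on the open interval $(0,1)$, one on the marginal law of the response $Y$ and one on its conditional laws given $X$.

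One might expect that a better smoother would raise their gain to the complete-data order $n^{-1/(2s+1)}$ and that nothing could do more. We show that this is true if the conditional densities have bounded variation, and false under their assumptions. The reason lies in the function
\[
W(y)=f(y)\,\EE[1/\pi_X\mid Y=y],
\]
where $f$ is the density of $Y$ and $\pi_X$ is the propensity. It is the local noise level of the IPW curve. Since $f$ is smooth, the rapid fluctuations of that curve are almost pure noise, and this noise is observed. Ordinary smoothing deletes it. But if $W$ is rough, the rapid noise is correlated with the slowly varying error, which can then be partly regressed out. With complete data $W=f$ is smooth, so this second source of gain is absent.

We find the order of the best pointwise gain for every conditional law, construct estimators that reach it, and prove that no estimator does better. We then exhibit laws satisfying the assumptions of Gharbi et al.\ whose optimal relative MISE gain has any prescribed order $n^{-\theta}$ with $0<\theta<1/(2s+1)$, and others where it decays arbitrarily slowly. Finally, we compute the exact limit of the largest relative gain over the model. We are not aware of earlier second-order bounds in which the marginal law is smooth and the conditional laws are rough.

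The tools have known origins. Lower bounds on second-order terms go back to Levit (1980), and were extended to semiparametric problems by Dalalyan et al.\ (2006), among others. We use the van Trees inequality in the form of Gill and Levit (1995). The duality between a linear estimator with controlled worst-case bias and a hardest one-dimensional submodel is that of Donoho (1994). Hirshberg and Wager (2021) use it to construct weights, with smoothness placed on a regression function. Nonparametric control variates are studied by Oates et al.\ (2017) and Blanchet et al.\ (2023), who exploit the smoothness of an integrand, whereas we exploit that of an unknown density. Our correction is also close in spirit to the weight smoothing of Beaumont (2008). For $K$-functionals, see DeVore and Lorentz (1993). The constant in our last theorem is that of the Kantorovich inequality, familiar from the efficiency of least squares (Bloomfield and Watson, 1975).

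Section~\ref{sec:setup} defines the model, the gain and the estimator. Section~\ref{sec:results} states the general bounds, then the examples, then the first-order ceiling. Section~\ref{sec:summary} lists what remains open, and Section~\ref{sec:proofs} contains the proofs.

\section{The setup}\label{sec:setup}

We observe $n$ independent copies of $O=(X,\delta,\delta Y)$, where $X\in\{1,\dots,K\}$, $Y\in[0,1]$ and $\PP(\delta=1\mid X,Y)=\pi_X$. A law $P$ is specified by the propensities $\pi_x$ and the joint density $r_x(y)$ of $(X,Y)$. Put $p_x=\int r_x$ and $f=\sum_xr_x$, and let $F$ be the CDF of $Y$.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. For an integer $s\geq1$, let $\|v\|_{(s)}=\max_{0\leq i\leq s}\|v^{(i)}\|_\infty$ on the Sobolev space $W^{s,\infty}[0,1]$. Fix $L\geq2$, $\kappa\in(0,1/8]$ and $\pi_*\in(0,1)$. The model and its interior are
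\[
\begin{aligned}
\cP&=\{P:\ \pi_x\geq\pi_*,\ p_x\geq\kappa\text{ for all }x,\ f\geq\kappa,\ \|f\|_{(s)}\leq L\},\\
\cP^\circ&=\{P:\ \pi_x\geq\pi_*,\ p_x\geq2\kappa\text{ for all }x,\ f\geq2\kappa,\ \|f\|_{(s)}\leq L-\kappa\}.
\end{aligned}
\]
The individual $r_x$ are only assumed to be measurable.

For a function $g$, let $\psi(g)=\EE[g(Y)]$ and $\mu_x(g)=\EE[g(Y)\mid X=x]$. Thus $F(t)=\psi(g_t)$ for $g_t=\ind_{[0,t]}$. If cell $x$ has $N_x$ units and $M_x$ respondents, the feasible IPW estimator is
\[
T_n(g)=\sum_{x:\,M_x>0}\frac{N_x}{nM_x}\sum_{i:\,X_i=x}\delta_i\,g(Y_i).
\]
The estimator of Gharbi et al.\ is $\widehat F_{n,m}(t)=\sum_{k=0}^mT_n(g_{k/m})\,b_{m,k}(t)$, with $b_{m,k}(t)=\binom mkt^k(1-t)^{m-k}$. The asymptotic variance of $T_n(g)$, which is also the efficiency bound, is
\[
\nu_P^2(g)=\EE\left[\frac{\Var(g(Y)\mid X)}{\pi_X}\right]+\Var(\mu_X(g)).
\]

The \emph{gain} of an estimator $T$ of $\psi(g)$, and the integrated gain of an estimator $\widehat F$ of $F$, are
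\[
G_n(T,P,g)=\nu_P^2(g)-n\,\EE_P[\{T-\psi(g)\}^2],\qquad
\overline G_n(\widehat F,P)=\int_0^1G_n(\widehat F(t),P,g_t)\,dt.
\]
A gain of $n^{-\theta}$ is therefore a risk reduction of $n^{-1-\theta}$. Corollaries 8 and 9 of Gharbi et al.\ give gains of order $n^{-1/3}$.

To exclude superefficiency, we require a gain to hold throughout a neighbourhood. Let $U_n(P_0)$ be the set of $P\in\cP$ that have the propensities of $P_0$ and satisfy $\sum_x\|r_x-r_{0,x}\|^2\leq n^{-1/2}$. The \emph{best possible gains} at $P_0$ are
\[
\Gamma_n(P_0,g)=\sup_T\inf_{P\in U_n(P_0)}G_n(T,P,g),\qquad
\overline\Gamma_n(P_0)=\sup_{\widehat F}\inf_{P\in U_n(P_0)}\overline G_n(\widehat F,P).
\]
The suprema run over all estimators, including those that use $P_0$ and the true propensities. An upper bound on $\Gamma_n$ or $\overline\Gamma_n$ is thus a local minimax lower bound on the risk.

The least favourable direction for $\psi(g)$, and the change it induces in the marginal density, are
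\[
a_g(x,y)=\frac{g(y)-\mu_x(g)}{\pi_x}+\mu_x(g)-\psi(g),\qquad u_g(y)=\sum_xr_x(y)\,a_g(x,y).
\]
We have $\int u_g=0$, and $|u_g|\leq4L/\pi_*$ when $|g|\leq1$. We measure roughness by the $K$-functional
\begin{equation}\label{eq:K}
\cK_n(u)=\min_v\left\{\|u-v\|^2+n^{-1}\|v\|_{(s)}^2\right\},\qquad \rho_n(P,g)=\cK_n(u_g).
\end{equation}
Let $v(u)$ be the minimizer and $e(u)=u-v(u)$ the residual.

Our estimator uses an estimate of $e(u_g)$ as a control variate. Let $J=\lceil n^{1/2}\rceil$, $N=\lceil n^{3/4}\rceil$ and $\lambda=\pi_*/(4L^2)$. Divide $[0,1]$ into $J$ equal bins. Let $B(y)$ be the bin containing $y$, and let $\Pi_J$ denote averaging over bins. From the first $N$ observations, compute the cellwise response rates $\hat\pi_x$ (raised to $\pi_*$ if smaller), the respondent means $\hat\mu_x$ of $g(Y)$, and $\hat\psi=T_N(g)$. Undefined ratios are set to $\hat\pi_x=1$ and $\hat\mu_x=0$. Substitute these in $a_g$ to get $\hat a$, and let $\hat u$ be the histogram
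\begin{equation}\label{eq:pilot}
y\mapsto\frac JN\sum_{i=1}^N\frac{\delta_i}{\hat\pi_{X_i}}\,\hat a(X_i,Y_i)\,\ind_{\{Y_i\in B(y)\}},
\end{equation}
clipped to $[-4L/\pi_*,4L/\pi_*]$. With $T'$ the feasible IPW estimator based on the last $n-N$ observations, set
\begin{equation}\label{eq:est}
\check T_n(g)=T_n(g)-\lambda\,T'(e(\hat u)),\qquad \check F_n(t)=\check T_n(g_t).
\end{equation}
This estimator depends only on the data and on $(s,L,\pi_*)$.

\section{Results}\label{sec:results}

\paragraph{Assumptions}
Gharbi et al.\ assume (A1) propensities bounded below, (A2) finitely many cells, (A3) $F\in C^3(0,1)$, and (A4) conditional CDFs in $C^2(0,1)$. The case $s=2$ of our model is a uniform version of (A3). We do not assume (A4). Where stated, we use the following condition, with $A<\infty$ and $\gamma\in(0,1]$:
\begin{equation}\tag{R$_\gamma$}
\int_0^{1-h}\{r_x(y+h)-r_x(y)\}^2\,dy\leq Ah^\gamma\qquad\text{for all $x$ and all $h\in(0,1)$.}
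\end{equation}
Densities of bounded variation satisfy (R$_1$).

\paragraph{Notation}
The positive constants $c$ and $C$ may change from line to line, and inequalities are asserted for $n\geq n_0$. The quantities $c$, $C$ and $n_0$ depend only on $(s,K,L,\kappa,\pi_*)$, and on $A$ when (R$_\gamma$) is assumed. In Section~\ref{sec:examples} and its proofs, they may also depend on the particular law and on a fixed point $t$. The symbol $\asymp$ means that the ratio of the two sides stays between two positive constants.

\subsection{The order of the best possible gain}

The first result covers every bounded linear functional, and in particular every value $F(t)$.

\begin{theorem}[Pointwise gain]\label{thm:point}
For every $P_0\in\cP^\circ$ and every measurable $g$ with $|g|\leq1$,
\[
c\,\rho_n(P_0,g)-Cn^{-1/2}\leq\Gamma_n(P_0,g)\leq C\rho_n(P_0,g)+Cn^{-1/2}.
\]
\end{theorem}

A lower bound on the MISE does not follow by integration, because one prior has to be unfavourable for all $t$ at once. A multiscale prior gives part (b) below with no logarithmic loss.

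\begin{theorem}[Integrated gain]\label{thm:int}
Let $P_0\in\cP^\circ$.
\begin{enumerate}
\item[(a)] We have $\int_0^1\rho_n(P_0,g_t)\,dt\geq cn^{-1/(2s+1)}$ and $\overline\Gamma_n(P_0)\geq c\int_0^1\rho_n(P_0,g_t)\,dt$.
\item[(b)] If $P_0$ satisfies \textup{(R$_\gamma$)}, then $\overline\Gamma_n(P_0)\leq Cn^{-\gamma/(2s+\gamma)}$.
\end{enumerate}
In particular, $\overline\Gamma_n(P_0)\asymp n^{-1/(2s+1)}$ under \textup{(R$_1$)}.
\end{theorem}

For $s=1$ and conditional densities of bounded variation, the order $n^{-1/3}$ of Bernstein smoothing is therefore optimal.

The estimators used to prove these two theorems depend on $P_0$. When $s\geq2$, the part of the roughness that is visible at resolution $n^{-1/2}$ can be learned from the data instead.

\begin{theorem}[Data-driven gain]\label{thm:adapt}
Suppose that $s\geq2$. For every $P\in\cP$ and every measurable $g$ with $|g|\leq1$,
\[
G_n(\check T_n(g),P,g)\geq c\,\cK_n(\Pi_Ju_g)-Cn^{-1/4}.
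\]
Moreover, $\inf_{P\in\cP}\overline G_n(\check F_n,P)\geq cn^{-1/(2s+1)}$.
\end{theorem}

The second assertion shows that the larger gains found below are not paid for by a MISE above the efficiency bound elsewhere in $\cP$.

\begin{remark}
The shape of a Bernstein estimator can be retained. Project $\check F_n$ in $L^2$ onto the convex set of polynomials $\sum_kc_kb_{n,k}$ with $0=c_0\leq\dots\leq c_n=1$. This set contains the $n$th Bernstein polynomial of $F$, which is within $L/(8n)$ of $F$. The projection therefore increases the $L^2$ error by at most $L/(4n)$, and lowers $\overline G_n$ by at most $Cn^{-1/2}$.
\end{remark}

\subsection{Examples with larger gains}\label{sec:examples}

In this subsection $K=2$, and $f\in C^\infty[0,1]$ is a nonconstant density with $f\geq2\kappa$ and $\|f\|_{(s)}\leq L-\kappa$. One choice is $f(y)=1/2+y$. The target $F$ is the same in all the examples. Only the auxiliary variable and the propensities, which lie in $[\pi_*,1]$, vary.

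\begin{theorem}[Every exponent occurs]\label{thm:chirp}
Let $\pi_1\neq\pi_2$, $\gamma\in(0,1)$, $b=1/\gamma-1$ and $\theta=\gamma/(2s+\gamma)$. Define $P_0$ by
\[
\PP(X=1\mid Y=y)=\tfrac12+\tfrac14\sin(y^{-b}).
\]
Then $P_0\in\cP^\circ$, it satisfies \textup{(A1)--(A4)}, and the following hold.
\begin{enumerate}
\item[(a)] $\overline\Gamma_n(P_0)\asymp n^{-\theta}$, and $\Gamma_n(P_0,g_t)\asymp n^{-\theta}$ for each sufficiently small fixed $t>0$.
\item[(b)] If $s\geq2$, then $\inf_{P\in U_n(P_0)}\overline G_n(\check F_n,P)\geq cn^{-\theta}$.
\item[(c)] $\sup_{m\geq1}\overline G_n(\widehat F_{n,m},P_0)\leq Cn^{-1/3}$.
\end{enumerate}
\end{theorem}

As $\gamma$ ranges over $(0,1)$, the exponent $\theta$ ranges over $(0,1/(2s+1))$. Hence Theorem~\ref{thm:int}(b) is sharp for every $\gamma$. For example, take $s=2$ and $b=1$. Bernstein smoothing reduces the MISE by $O(n^{-4/3})$. With conditional densities of bounded variation, the optimal reduction would have order $n^{-6/5}$. At $P_0$ it has order $n^{-10/9}$.

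Beyond convergence to zero, (A1)--(A4) imply no rate for the best gain.

\begin{proposition}[No universal rate]\label{prop:slow}
For each fixed $P_0\in\cP^\circ$, we have $\overline\Gamma_n(P_0)\to0$. Conversely, let $\pi_1\neq\pi_2$ and let $\varepsilon_n\to0$ be positive. Then some $P_0\in\cP^\circ$ with these propensities and marginal density $f$ satisfies \textup{(A1)--(A4)} and $\overline\Gamma_n(P_0)/\varepsilon_n\to\infty$.
\end{proposition}

Roughness also arises without oscillation. Survey nonrespondents are often asked whether their value lies above or below a threshold. In that design even the mean can be improved at the complete-data rate for the CDF.

\begin{proposition}[Bracketed responses]\label{prop:bracket}
Let $g(y)=y$, and let $P_0\in\cP^\circ$ have $X=1+\ind_{\{Y>y_0\}}$. If $\min(\pi_1,\pi_2)<1$, then $\Gamma_n(P_0,g)\asymp n^{-1/(2s+1)}$. If $\pi_1=\pi_2=1$, then $|\Gamma_n(P_0,g)|\leq Cn^{-1/2}$.
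\end{proposition}

\subsection{The first-order ceiling}

The convergence in Proposition~\ref{prop:slow} is not uniform in $P_0$. The last result gives the exact limit of what smoothness of $F$ can remove from the efficiency bound.

\begin{theorem}[Largest relative gain]\label{thm:ceiling}
For $K=2$, every $s\geq1$ and every $t\in(0,1)$,
\[
\lim_{n\to\infty}\sup_{P_0\in\cP^\circ}\frac{\Gamma_n(P_0,g_t)}{\nu_{P_0}^2(g_t)}
=\lim_{n\to\infty}\sup_{P_0\in\cP^\circ}\frac{\overline\Gamma_n(P_0)}{\int_0^1\nu_{P_0}^2(g_y)\,dy}
=\left(\frac{1-\pi_*}{1+\pi_*}\right)^2.
\]
For any fixed $K$, the same constant bounds both upper limits.
\end{theorem}

The ceiling is $1/16$ for $\pi_*=0.6$, the value in the benchmark simulation of Gharbi et al., and $81/121$ for $\pi_*=0.1$.

\section{Summary and outlook}\label{sec:summary}

Under MAR, the smoothness of $F$ does not by itself determine how much can be gained over the feasible IPW estimator. The answer also depends on how $X$ is related to $Y$, and an irregular relation increases the gain. Under (A1)--(A4), the best risk reduction at a fixed law in $\cP^\circ$ is $o(n^{-1})$, and no smaller bound holds for all such laws.

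Only Theorem~\ref{thm:ceiling} has a sharp constant. The other results identify orders, and we make no claim about the size of the gain at practical sample sizes. The data-driven result requires $s\geq2$ and known $(s,L,\pi_*)$, and it does not exploit oscillations finer than $n^{-1/2}$. The gains in Proposition~\ref{prop:slow} and Theorem~\ref{thm:ceiling} are attained by estimators tailored to $P_0$. For the MISE, we have the exact order under (R$_1$) and for the laws of Theorem~\ref{thm:chirp}. A formula valid for every law, like that of Theorem~\ref{thm:point}, remains open.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

Let $\xi_g(O)=\delta\{g(Y)-\mu_X(g)\}/\pi_X+\mu_X(g)-\psi(g)$. This variable is centered and linear in $g$. Conditioning on $X$ gives, for $g,\varphi\in L^2$,
\begin{equation}\label{eq:cov}
\EE[\xi_g\xi_\varphi]=\EE[a_g(X,Y)\varphi(Y)]=\langle u_g,\varphi\rangle,\qquad
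\nu_P^2(\varphi)=\EE[\xi_\varphi^2]\leq\frac L{\pi_*}\|\varphi\|^2.
\end{equation}
With $W=\sum_xr_x/\pi_x\geq\kappa$, we also have
\begin{equation}\label{eq:u}
u_g=gW-\sum_x\left\{(\pi_x^{-1}-1)\mu_x(g)+\psi(g)\right\}r_x.
\end{equation}
Consequently, for $|g|\leq1$, the function $u_g$ moves by at most $Cn^{-1/4}$ in $L^2$ as $P$ ranges over $U_n(P_0)$.

\begin{lemma}\label{lem:lin}
For $P\in\cP$ and $g\in L^2$, we have $T_n(g)-\psi(g)=n^{-1}\sum_i\xi_g(O_i)+R$, where $\EE[R^2]\leq Cn^{-2}\|g\|^2$.
\end{lemma}

\begin{proof}
Let $S_x=\sum_{i:X_i=x}\delta_i\{g(Y_i)-\mu_x(g)\}$. Then
\[
R=\sum_x\left\{\frac{S_x(\pi_xN_x-M_x)}{n\pi_xM_x}\ind_{\{M_x>0\}}-\frac{N_x}n\mu_x(g)\ind_{\{M_x=0\}}\right\}.
\]
Given all the $(X_i,\delta_i)$, the second moment of $S_x$ is at most $CM_x\|g\|^2$. The variable $\pi_xN_x-M_x$ is a sum of $n$ independent centered terms bounded by $1$, so its fourth moment is at most $3n^2$. Since $M_x$ is binomial,
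\[
\EE[M_x^{-2};\,M_x>0]\leq6\,\EE[\{(M_x+1)(M_x+2)\}^{-1}]\leq6(np_x\pi_x)^{-2}.
\]
By Cauchy--Schwarz, $\EE[(\pi_xN_x-M_x)^2/M_x;\,M_x>0]\leq C$. Finally, $\mu_x(g)^2\leq C\|g\|^2$ and $\PP(M_x=0)\leq\exp(-n\kappa\pi_*)$.
\end{proof}

Below, $\Delta_h^su(y)=\sum_{k=0}^s(-1)^{s-k}\binom sku(y+kh)$. In translations $u(\cdot+z)$ and in convolutions, functions are extended with period $1$. Fix a $C^\infty$ probability density $\phi$ with compact support in $(0,1)$, and put $\phi_h=h^{-1}\phi(\cdot/h)$.

\begin{lemma}\label{lem:K}
Let $u\in L^2$.
\begin{enumerate}
\item[(a)] The minimizer $v=v(u)$ in \eqref{eq:K} exists, is unique and depends continuously on $u$. With $e=e(u)$,
\[
\langle u,e\rangle=\cK_n(u),\qquad|\langle e,w\rangle|\leq n^{-1}\|v\|_{(s)}\|w\|_{(s)}\quad\text{for all }w\in W^{s,\infty}.
\]
\item[(b)] $\cK_n^{1/2}$ is a seminorm, and $\cK_n(u)\leq\|u\|^2$.
\item[(c)] If $I$ is an interval with $I+[0,sh]\subset[0,1]$, then
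\[
\int_I(\Delta_h^su)^2\leq2\max(4^s,n|I|h^{2s})\,\cK_n(u).
\]
\item[(d)] If $|u|\leq C$ and $\|u(\cdot+z)-u\|^2\leq C|z|^\gamma$ for $|z|\leq1$, then $\cK_n(u)\leq Cn^{-\gamma/(2s+\gamma)}$ and $\|u-\Pi_Ju\|^2\leq CJ^{-\gamma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The penalty is convex, and it is lower semicontinuous on $L^2$ by the Arzel\`a--Ascoli theorem. Thus $v(u)$ is a proximal map, which is well defined and $1$-Lipschitz. Differentiating the criterion along $(1+z)v$ at $z=0$ gives $\langle e,v\rangle=n^{-1}\|v\|_{(s)}^2$, which is equivalent to the identity. Comparing $v$ with $v+zw$, using the triangle inequality for the penalty and letting $z\to0^\pm$ gives the inequality.

(b) Use Minkowski's inequality for the first claim and $v=0$ for the second.

(c) We have $\int_I(\Delta_h^se)^2\leq4^s\|e\|^2$ and $|\Delta_h^sv|\leq h^s\|v\|_{(s)}$.

(d) The function $u*\phi_h$ has $(s)$-norm at most $Ch^{-s}$, and $\|u-u*\phi_h\|^2\leq Ch^\gamma$ by Jensen's inequality. Take $h=n^{-1/(2s+\gamma)}$. Writing the variance within each bin as a double integral gives $\|u-\Pi_Ju\|^2\leq J\int_0^{1/J}\|u(\cdot+z)-u\|^2dz$.
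\end{proof}

\subsection{Proofs that the gains are attained}

\begin{lemma}\label{lem:cv}
Let $P\in\cP$, $|g|\leq1$ and $0\leq N\leq n/2$. Let $\hat u$ be any function computed from the first $N$ observations with $|\hat u|\leq4L/\pi_*$. Then $T=T_n(g)-\lambda T'(e(\hat u))$ satisfies
\[
G_n(T,P,g)\geq\lambda\,\EE\left[\tfrac32\cK_n(\hat u)+2\langle u_g-\hat u,e(\hat u)\rangle\right]-C\left(\frac Nn+n^{-1/2}\right).
\]
\end{lemma}

\begin{proof}
Put $\varphi=\lambda e(\hat u)$, $n'=n-N$ and $S=n^{-1}\sum_{i\leq N}\xi_g(O_i)$. Apply Lemma~\ref{lem:lin} to $T_n(g)$ and, conditionally on the first $N$ observations, to $T'(\varphi)$. This gives $T-\psi(g)=Z+R$, with $\EE[R^2]\leq Cn^{-2}$ and
\[
Z=S-\langle\varphi,f\rangle+\sum_{i>N}\left\{\frac{\xi_g(O_i)}n-\frac{\xi_\varphi(O_i)}{n'}\right\}.
\]
By \eqref{eq:cov},
\[
\begin{aligned}
n\,\EE[Z^2\mid O_1,\dots,O_N]
&=n(S-\langle\varphi,f\rangle)^2+\frac{n'}n\nu_P^2(g)-2\langle u_g,\varphi\rangle+\frac n{n'}\nu_P^2(\varphi)\\
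&\leq2nS^2+\nu_P^2(g)-2\langle u_g,\varphi\rangle+2\{n\langle\varphi,f\rangle^2+\nu_P^2(\varphi)\}.
\end{aligned}
\]
Lemma~\ref{lem:K}(a) gives $\langle u_g,\varphi\rangle=\lambda\cK_n(\hat u)+\lambda\langle u_g-\hat u,e(\hat u)\rangle$, and also
\[
n\langle\varphi,f\rangle^2+\nu_P^2(\varphi)\leq\lambda^2\left\{\frac{L^2}n\|v(\hat u)\|_{(s)}^2+\frac L{\pi_*}\|e(\hat u)\|^2\right\}\leq\frac\lambda4\cK_n(\hat u).
\]
Moreover $n\EE[S^2]\leq CN/n$. These bounds imply $n\EE[Z^2]\leq C$, so that $n\EE[(Z+R)^2]\leq n\EE[Z^2]+Cn^{-1/2}$. The claim follows.
\end{proof}

\begin{proof}[Proof of the first inequality in Theorem~\ref{thm:point}]
Take $N=0$, and let $\hat u$ be the function $u_g$ of the law $P_0$. For $P\in U_n(P_0)$,
\[
2\langle u_g-\hat u,e(\hat u)\rangle\geq-\|u_g-\hat u\|^2-\cK_n(\hat u)\geq-Cn^{-1/2}-\rho_n(P_0,g).
\]
Lemma~\ref{lem:cv} then gives $G_n(T,P,g)\geq\frac\lambda2\rho_n(P_0,g)-Cn^{-1/2}$.
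\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}(a)]
Let $h=n^{-1/(2s+1)}$ and $t\in[1/4,1/2]$. For any $P\in\cP$, \eqref{eq:u} gives
\[
u_{g_{t+h}}-u_{g_t}=W\ind_{(t,t+h]}+O(h)
\]
uniformly on $[0,1]$. Let $I=(t-sh+1/J,\,t-(s-1)h-1/J)$, so that $h/2\leq|I|\leq h$. For $y\in I$, the bin of $y+sh$ lies in $(t,t+h]$, and the bins of $y,\dots,y+(s-1)h$ lie to the left of $t$. Hence, on $I$, the $s$th differences of both $u_{g_{t+h}}-u_{g_t}$ and its image under $\Pi_J$ are at least $\kappa-Ch$.

Parts (b) and (c) of Lemma~\ref{lem:K} now give $\cK_n(u_{g_t})+\cK_n(u_{g_{t+h}})\geq ch$, and likewise after applying $\Pi_J$. Integrating over $t$,
\begin{equation}\label{eq:base}
\int_0^1\cK_n(u_{g_t})\,dt\geq cn^{-1/(2s+1)},\qquad\int_0^1\cK_n(\Pi_Ju_{g_t})\,dt\geq cn^{-1/(2s+1)}.
\end{equation}
Use the estimator of the preceding proof for each $g_t$. It is jointly measurable in $t$ and the data by Lemma~\ref{lem:K}(a). Integrating its gain yields $\overline\Gamma_n(P_0)\geq\frac\lambda2\int_0^1\rho_n(P_0,g_t)\,dt-Cn^{-1/2}$, and \eqref{eq:base} absorbs the last term.
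\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Write $u=u_g$. If $(\hat\pi,\hat a)$ is replaced by $(\pi,a_g)$ in \eqref{eq:pilot}, the histogram is unbiased for $\Pi_Ju$ and has integrated variance at most $CJ/N$. The replacement changes the histogram by at most $DH(y)$, where
\[
D=\sup_{x,y}\left|\frac{\hat a(x,y)}{\hat\pi_x}-\frac{a_g(x,y)}{\pi_x}\right|
\]
and $H$ is the ordinary histogram of $Y_1,\dots,Y_N$. We have $\|H\|^2\leq J$. Conditioning on the cell counts as in Lemma~\ref{lem:lin} shows that $\hat\pi_x$, $\hat\mu_x$ and $\hat\psi$ have mean squared errors at most $C/N$, so $\EE[D^2]\leq C/N$. Clipping can only reduce the error. Therefore
\begin{equation}\label{eq:piloterr}
\EE\|\hat u-\Pi_Ju\|^2\leq CJ/N\leq Cn^{-1/4}.
\end{equation}

Let $\hat v=v(\hat u)$ and $\hat e=e(\hat u)$. Since $\cK_n(\hat u)\leq C$ and $s\geq2$, we have $\|\hat v\|\leq C$ and $\|\hat v''\|\leq Cn^{1/2}$. The standard interpolation inequality $\|v'\|\leq C(h^{-1}\|v\|+h\|v''\|)$ holds for $0<h\leq1$. With $h=n^{-1/4}$, it gives $\|\hat v'\|\leq Cn^{1/4}$. Poincar\'e's inequality on each bin then gives $\|\hat v-\Pi_J\hat v\|\leq Cn^{-1/4}$.

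Because $\hat u$ is constant on bins, $\langle u-\Pi_Ju,\hat e\rangle=-\langle u-\Pi_Ju,\hat v-\Pi_J\hat v\rangle$. It follows that
\[
2\langle u-\hat u,\hat e\rangle\geq-\|\Pi_Ju-\hat u\|^2-\cK_n(\hat u)-Cn^{-1/4}.
\]
By Lemma~\ref{lem:K}(b), $\cK_n(\hat u)\geq\frac12\cK_n(\Pi_Ju)-\|\hat u-\Pi_Ju\|^2$. Lemma~\ref{lem:cv} and \eqref{eq:piloterr} now give the first assertion. The second follows from \eqref{eq:base}, since $1/(2s+1)<1/4$.
\end{proof}

\subsection{Proofs that larger gains are impossible}

Fix $P_0\in\cP^\circ$. In this subsection, $\EE_0$, $a_g$ and $u_g$ refer to $P_0$. For a function $\alpha(x,y)$, write $\bar\alpha=\EE_0[\alpha\mid X]$ and
\[
Q(\alpha)=\EE_0[\pi_X\alpha^2+(1-\pi_X)\bar\alpha^2]=\EE_0[\pi_X(\alpha-\bar\alpha)^2+\bar\alpha^2]\leq\EE_0[\alpha^2].
\]

We use the following form of the van Trees inequality (Gill and Levit, 1995). Consider $n$ observations from a regular model with Fisher information $I(z)$, and give $z$ the prior density $\tau^{-1}\cos^2(\pi z/(2\tau))$ on $[-\tau,\tau]$. Then every estimator of an affine function of $z$ with slope $\dot\psi$ has Bayes risk at least $\dot\psi^2/(n\EE[I(z)]+\pi^2/\tau^2)$.

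\begin{lemma}\label{lem:vt}
Take finitely many bounded functions $g_j(y)$ and $\alpha_j(x,y)$ with $\EE_0[\alpha_j]=0$, and numbers $\tau_j>0$. Put $v_j=\sum_xr_{0,x}\alpha_j(x,\cdot)$ and $D_z=\sum_jz_j\alpha_j$. Suppose that, whenever $|z_j|\leq\tau_j$ for all $j$,
\begin{equation}\label{eq:adm}
|D_z|\leq\tfrac14,\qquad\Big\|\sum_jz_jv_j\Big\|_{(s)}\leq\tfrac\kappa2,\qquad L\,\EE_0[D_z^2]\leq\tfrac12n^{-1/2}.
\end{equation}
Then the laws $P_z$ with joint density $r_0(1+D_z)$ and the propensities of $P_0$ belong to $U_n(P_0)$. Under independent squared-cosine priors on the intervals $[-\tau_j,\tau_j]$, for every $j$ and every estimator $T$, the prior mean of $G_n(T,P_z,g_j)$ is at most
\[
Q(a_{g_j}-\alpha_j)+\frac{10}{n\tau_j^2}+2\sup_z\EE_0[\alpha_j^2D_z^2+\bar\alpha_j^2\bar D_z^2].
\]
\end{lemma}

\begin{proof}
The marginal density under $P_z$ is $f_0+\sum_jz_jv_j$, so \eqref{eq:adm} gives $P_z\in U_n(P_0)$. The likelihood ratio of one observation is $1+D_z$ if $\delta=1$ and $1+\bar D_z$ if $\delta=0$. It is affine in $z$, bounded, and bounded away from zero, so the model is regular. The information for $z_j$ is
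\[
I_j(z)=\EE_0\left[\frac{\pi_X\alpha_j^2}{1+D_z}+\frac{(1-\pi_X)\bar\alpha_j^2}{1+\bar D_z}\right].
\]
The prior is centered, and $(1+D)^{-1}\leq1-D+2D^2$ for $|D|\leq1/4$. Hence the prior mean of $I_j$ exceeds $Q(\alpha_j)$ by at most the last term in the statement.

The target has slope $\dot\psi=\EE_0[g_j\alpha_j]$ in $z_j$. The identity $\pi_Xa_g+(1-\pi_X)\bar a_g=g(Y)-\psi(g)$ implies
\[
Q(a_{g_j}-\alpha_j)=\nu_{P_0}^2(g_j)-2\dot\psi+Q(\alpha_j).
\]
Apply the van Trees inequality in $z_j$ with the other coordinates fixed, use $\dot\psi^2/w\geq2\dot\psi-w$ for $w>0$, and average over the other coordinates. This shows that $n$ times the Bayes risk is at least $2\dot\psi-\EE[I_j(z)]-10/(n\tau_j^2)$.

It remains to compare the efficiency bounds. For fixed propensities,
\[
\nu_P^2(g)=\min_{c_0,\dots,c_K}\EE_P\left[\{g(Y)-c_0\}^2+(\pi_X^{-1}-1)\{g(Y)-c_X\}^2\right]
\]
is a minimum of linear functions of $r$, and hence concave in $r$. By Jensen's inequality, the prior mean of $\nu_{P_z}^2(g_j)$ is at most $\nu_{P_0}^2(g_j)$. Subtracting the bound on the Bayes risk completes the proof.
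\end{proof}

\begin{remark}
The upper bounds on $\Gamma_n$ and $\overline\Gamma_n$ remain true if $U_n(P_0)$ is reduced to laws with $r_x\in C^\infty[0,1]$, which satisfy \textup{(A3)} and \textup{(A4)}. Indeed, each $P_z$ meets the constraints on $r$ strictly. Replacing $r_x(y)$ by $\int r_x((1-\epsilon)y+\epsilon w)\phi(w)\,dw$ and normalizing gives smooth laws in $U_n(P_0)$ that converge to $P_z$ as $\epsilon\to0$. Estimators may be clipped to $[-1,1]$, and for fixed $n$ their gains are then continuous along this approximation.
\end{remark}

Given $v\in W^{s,\infty}$ with $\int v=0$, our main choice of direction is
\begin{equation}\label{eq:alpha}
\alpha(x,y)=a_g(x,y)-\frac{u_g(y)-v(y)}{f_0(y)}.
\end{equation}
It is bounded and centered, and it satisfies $\sum_xr_{0,x}\alpha(x,\cdot)=v$ and $Q(a_g-\alpha)\leq\|u_g-v\|^2/\kappa$.

\begin{proof}[Proof of the second inequality in Theorem~\ref{thm:point}]
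Let $\rho=\rho_n(P_0,g)\leq C$ and $v=v(u_g)-\int v(u_g)$. Since $\int u_g=0$, we have $\|u_g-v\|^2\leq\rho$ and $\|v\|_{(s)}\leq2(n\rho)^{1/2}$. Take $\alpha$ from \eqref{eq:alpha} and
\[
\tau=c_0\{n(\rho+n^{-1/2})\}^{-1/2}\leq c_0n^{-1/4}.
\]
Then $\tau\|v\|_{(s)}\leq2c_0$, $\tau|\alpha|\leq Cc_0$ and $\tau^2\EE_0[\alpha^2]\leq Cc_0^2n^{-1/2}$. So \eqref{eq:adm} holds for a small constant $c_0$.

We have $\alpha^2\leq C+C(u_g-v)^2$, $|\bar\alpha|\leq C$ and $|D_z|\leq1/4$. The last term in Lemma~\ref{lem:vt} is therefore at most $C(\tau^2+\rho)$. The other two terms are at most $C(\rho+n^{-1/2})$. An infimum over $U_n(P_0)$ is at most a prior mean, which proves the bound.
\end{proof}

For the MISE, we expand in the Haar basis. For $\ell\geq0$, let $\mathcal H_\ell$ index the $2^\ell$ tent functions of height $1$ on the dyadic intervals of length $2^{-\ell}$, each with weight $w_j=2^{-\ell-2}$. Add to $\mathcal H_0$ the function $1-y$, with weight $1$. Denote all these functions by $g_j$. Up to sign, $w_j^{1/2}g_j(y)$ is the integral of the $j$th Haar function over $[y,1]$.

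The Haar coefficients of $F$ and of $t\mapsto\xi_{g_t}(O)$ are thus $\pm w_j^{1/2}\psi(g_j)$ and $\pm w_j^{1/2}\xi_{g_j}(O)$. By Parseval's identity, each square-integrable estimator $\widehat F$ defines estimators $T_j$ such that $\overline G_n(\widehat F,P)=\sum_jw_jG_n(T_j,P,g_j)$. At each level,
\[
g_j\geq0,\qquad\sum_{j\in\mathcal H_\ell}g_j\leq2,\qquad w_j\leq2^{-\ell},\qquad\sum_{j\in\mathcal H_\ell}w_j\leq2.
\]
In particular, $\sum_{j\in\mathcal H_\ell}\nu_P^2(g_j)\leq C$ by \eqref{eq:cov}. For every $\ell_0\geq0$ and $P\in\cP$, we obtain
\begin{equation}\label{eq:haar}
\overline G_n(\widehat F,P)\leq\sum_{\ell\leq\ell_0}\sum_{j\in\mathcal H_\ell}w_jG_n(T_j,P,g_j)+C2^{-\ell_0}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:int}(b)]
Let $h=n^{-1/(2s+\gamma)}$ and $\ell_0=\lfloor\log_2(1/h)\rfloor$. For $0\leq\ell\leq\ell_0$, set
\[
\Lambda_\ell=2^{\min(\ell,\ell_0-\ell)/4},\qquad h_\ell=h\Lambda_\ell\leq1,\qquad\tau_\ell=c_0h^s\Lambda_\ell^{1/2}.
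\]
Summing geometric series gives $\sum_\ell\Lambda_\ell^{-1/2}\leq C$ and $\sum_\ell\Lambda_\ell^{1/2}\leq Ch^{-1/16}$. For $j\in\mathcal H_\ell$, put $u_j=u_{g_j}$ and $v_j=u_j*\phi_{h_\ell}$, so that $\int v_j=0$. Define $\alpha_j$ by \eqref{eq:alpha}, and give $z_j$ the range $[-\tau_\ell,\tau_\ell]$.

We first check \eqref{eq:adm}. Since $g_j\geq0$ and $\sum_{\mathcal H_\ell}g_j\leq2$, the sums $\sum_{\mathcal H_\ell}|a_{g_j}|$ and $\sum_{\mathcal H_\ell}|u_j|$ are bounded pointwise by $C$. It follows that $\sum_{\mathcal H_\ell}|v_j^{(i)}|\leq Ch_\ell^{-i}$ for $0\leq i\leq s$, and that $\sum_{\mathcal H_\ell}|\alpha_j|\leq C$. Hence
\[
\Big\|\sum_jz_jv_j\Big\|_{(s)}\leq Cc_0\sum_\ell\Lambda_\ell^{1/2-s}\leq Cc_0,\qquad
|D_z|\leq Cc_0h^{s-1/16}\leq Cc_0n^{-5/16}.
\]
Thus \eqref{eq:adm} holds for a small constant $c_0$.

Next we bound the approximation error. By (R$_\gamma$) and $0\leq r_x\leq L$, the periodic translates satisfy $\|r_x(\cdot+z)-r_x\|^2\leq C|z|^\gamma$ for $|z|\leq1$, and so do those of $W$. Also $\sum_{\mathcal H_\ell}\|g_j(\cdot+z)-g_j\|^2\leq C(|z|+4^\ell z^2)$. In \eqref{eq:u}, the coefficients of the $r_x$ have bounded sums over $\mathcal H_\ell$. Therefore $\sum_{\mathcal H_\ell}\|u_j(\cdot+z)-u_j\|^2\leq C(|z|^\gamma+4^\ell z^2)$, and Jensen's inequality gives
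\[
\sum_{j\in\mathcal H_\ell}\|u_j-v_j\|^2\leq C(h_\ell^\gamma+4^\ell h_\ell^2).
\]

Now average \eqref{eq:haar} over the prior and apply Lemma~\ref{lem:vt} to each $j$:
\[
\overline\Gamma_n(P_0)\leq C\sum_{\ell\leq\ell_0}\left\{2^{-\ell}h^\gamma\Lambda_\ell^\gamma+2^\ell h^2\Lambda_\ell^2+\frac1{nh^{2s}\Lambda_\ell}+2^{-\ell}n^{-5/8}\right\}+C2^{-\ell_0}.
\]
The first sum is at most $Ch^\gamma$, because $\Lambda_\ell\leq2^{\ell/4}$. The second is at most $Ch^22^{\ell_0}\leq Ch$, because $\Lambda_\ell^2\leq2^{(\ell_0-\ell)/2}$. The third is at most $C/(nh^{2s})=Ch^\gamma$. The remaining terms are at most $Ch$. Since $h\leq h^\gamma$, the total is at most $Ch^\gamma=Cn^{-\gamma/(2s+\gamma)}$.
\end{proof}

We shall also need a simpler consequence of Lemma~\ref{lem:vt} and \eqref{eq:haar}. Fix $\ell_0$ and centered directions $\alpha_j$ with $\|\alpha_j\|_\infty+\|v_j\|_{(s)}\leq M$, and take $\tau_j=n^{-1/3}$. Then \eqref{eq:adm} holds for large $n$, and
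\begin{equation}\label{eq:finite}
\overline\Gamma_n(P_0)\leq\sum_{\ell\leq\ell_0}\sum_{j\in\mathcal H_\ell}w_jQ(a_{g_j}-\alpha_j)+C2^{-\ell_0}+o(1).
\end{equation}
For given $\ell_0$ and $M$, the $o(1)$ term is uniform over $P_0\in\cP^\circ$. In the same way, one such direction gives $\Gamma_n(P_0,g)\leq Q(a_g-\alpha)+o(1)$.

\subsection{Proofs for the examples and the ceiling}

Let $K=2$ and $\PP(X=1\mid Y=y)=\frac12+\frac14\sigma(y)$ with $|\sigma|\leq1$. Then $p_x\geq1/4$, so the law belongs to $\cP^\circ$. It satisfies (A1)--(A4) if $\sigma\in C^\infty(0,1)$. For $y\leq t$, the value $a_{g_t}(x,y)$ does not depend on $y$, and
\[
u_{g_t}(y)=f(y)\{d_0(t)+\tfrac14d(t)\sigma(y)\},
\]
where $d_0$ is bounded and
\[
d(t)=(\pi_1^{-1}-1)\{1-\mu_1(g_t)\}-(\pi_2^{-1}-1)\{1-\mu_2(g_t)\}.
\]
As $t\to0$, $d(t)\to\pi_1^{-1}-\pi_2^{-1}$. If $\pi_1\neq\pi_2$, there is thus a $t_0>0$ such that $|d(t)|\geq c$ on $(0,t_0]$. Since $f$ is Lipschitz,
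\begin{equation}\label{eq:diff}
\Delta_h^su_{g_t}(y)=\tfrac14d(t)f(y)\,\Delta_h^s\sigma(y)+O(h)\qquad\text{whenever }y+sh\leq t.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:chirp}]
Here $\sigma(y)=\sin(y^{-b})$, and $|\sigma(y+h)-\sigma(y)|\leq\min(2,bhy^{-b-1})$. Splitting the integral at $y=h^\gamma$ shows that (R$_\gamma$) holds. By \eqref{eq:u} and Lemma~\ref{lem:K}(d), uniformly in $t$,
\begin{equation}\label{eq:chirpup}
\rho_n(P_0,g_t)\leq Cn^{-\theta},\qquad\|u_{g_t}-\Pi_Ju_{g_t}\|^2\leq Cn^{-\gamma/2}=o(n^{-\theta}).
\end{equation}

For the reverse inequality, let $\eta=n^{-\theta}$, $I=[\eta,2\eta]$ and $h=\eta^{b+1}/b$. Since $1/\theta=1+2s(b+1)$, we have $n|I|h^{2s}=b^{-2s}$. For $y\in I$ and $0\leq k\leq s$, Taylor's formula gives
\[
(y+kh)^{-b}=y^{-b}-k\omega(y)+O(\eta^b),\qquad\omega(y)=(\eta/y)^{b+1}\in[2^{-b-1},1].
\]
Writing the sine as the imaginary part of an exponential, we get
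\[
\Delta_h^s\sigma(y)=\{2\sin(\omega(y)/2)\}^s\sin\Phi(y)+O(\eta^b),\qquad\Phi(y)=y^{-b}-\tfrac s2\{\omega(y)+\pi\}.
\]
On $I$ we have $-\Phi'\asymp\eta^{-b-1}$, so $\Phi(I)$ is an interval whose length has order $\eta^{-b}\to\infty$. A change of variables yields $\int_I\sin^2\Phi\geq c\eta$. By \eqref{eq:diff} and Lemma~\ref{lem:K}(c),
\begin{equation}\label{eq:chirplow}
\rho_n(P_0,g_t)\geq cn^{-\theta}\qquad\text{uniformly for }3\eta\leq t\leq t_0.
\end{equation}
Part (a) follows from \eqref{eq:chirpup}, \eqref{eq:chirplow} and Theorems~\ref{thm:point} and~\ref{thm:int}.

For (b), recall that $u_{g_t}$ moves by at most $Cn^{-1/4}$ over $U_n(P_0)$. By \eqref{eq:chirpup}, \eqref{eq:chirplow} and Lemma~\ref{lem:K}(b), we have $\cK_n(\Pi_Ju_{g_t})\geq cn^{-\theta}$ for all $P\in U_n(P_0)$ and $t\in[t_0/2,t_0]$. Since $\theta<1/4$ for $s\geq2$, integrating the bound of Theorem~\ref{thm:adapt} gives (b).

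For (c), write $\widehat F_{n,m}(t)=T_n(g_{t,m})$ with $g_{t,m}=\sum_kb_{m,k}(t)g_{k/m}$. Then $\psi(g_{t,m})=\mathcal B_mF(t)$, the Bernstein polynomial of $F$, and
\[
\int|g_{t,m}-g_t|\leq\sum_k|k/m-t|\,b_{m,k}(t)\leq m^{-1/2}.
\]
By \eqref{eq:cov}, $\nu_{P_0}^2(g_t)-\nu_{P_0}^2(g_{t,m})\leq2\langle u_{g_t},g_t-g_{t,m}\rangle\leq Cm^{-1/2}$. Lemma~\ref{lem:lin} and the inequality $(Z+R)^2\geq(1-n^{-1/2})Z^2-n^{1/2}R^2$ now give
\[
\overline G_n(\widehat F_{n,m},P_0)\leq Cm^{-1/2}-\tfrac n2\|\mathcal B_mF-F\|^2+Cn^{-1/2}.
\]
By Voronovskaya's theorem, $m(\mathcal B_mF-F)(t)\to t(1-t)f'(t)/2$, which is not identically zero. Moreover, $\mathcal B_m$ fixes only affine functions. Together with Fatou's lemma, these facts give $\|\mathcal B_mF-F\|^2\geq cm^{-2}$ for all $m\geq1$. Finally, $\sup_m(Cm^{-1/2}-cnm^{-2})\leq Cn^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
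For fixed $P_0$, use \eqref{eq:finite} with the directions \eqref{eq:alpha}, taking each $v_j$ smooth, of integral zero and arbitrarily close to $u_{g_j}$ in $L^2$. Letting $\ell_0\to\infty$ gives $\limsup_n\overline\Gamma_n(P_0)\leq0$. By Theorem~\ref{thm:int}(a), the limit is $0$.

For the converse, choose increasing integers $n_k$ such that $\max(\varepsilon_n,n^{-1/2})\leq4^{-k}$ for all $n\geq n_k$. Let $\chi$ be a $C^\infty$ function with values in $[0,1]$ and compact support in $(1,2)$, equal to $1$ on $[5/4,7/4]$. Set
\[
\sigma(y)=\sum_{k\geq1}\chi(2^ky)\sin(\pi n_{k+1}y).
\]
The terms have disjoint supports, so $\sigma\in C^\infty(0,1)$ and $|\sigma|\leq1$.

For $n_k\leq n<n_{k+1}$, take $I=2^{-k}[5/4,3/2]$ and $h=1/n_{k+1}\leq16^{-k}$. Then $n|I|h^{2s}\leq1$, and for large $k$ we have $\Delta_h^s\sigma(y)=(-2)^s\sin(\pi n_{k+1}y)$ on $I$. By \eqref{eq:diff} and Lemma~\ref{lem:K}(c), $\rho_n(P_0,g_t)\geq c2^{-k}$ for $t\in[t_0/2,t_0]$. Theorem~\ref{thm:int}(a) yields $\overline\Gamma_n(P_0)\geq c2^{-k}\geq c2^k\varepsilon_n$.
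\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bracket}]
The function $u_g$ is Lipschitz on each side of $y_0$, and its jump there is
\[
f(y_0)\left[(\pi_2^{-1}-1)\{y_0-\mu_2(g)\}-(\pi_1^{-1}-1)\{y_0-\mu_1(g)\}\right].
\]
Since $\mu_1(g)<y_0<\mu_2(g)$, the jump is strictly negative if $\min(\pi_1,\pi_2)<1$. Take $h=n^{-1/(2s+1)}$ and $I=(y_0-sh,y_0-(s-1)h)$. On $I$, the difference $\Delta_h^su_g$ equals the jump plus $O(h)$. Parts (c) and (d) of Lemma~\ref{lem:K}, with $\gamma=1$, give $\rho_n(P_0,g)\asymp h$.

If $\pi_1=\pi_2=1$, then $u_g(y)=f(y)\{y-\psi(g)\}$ is smooth, so $\rho_n(P_0,g)\leq C/n$. Theorem~\ref{thm:point} gives the conclusion in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
Put $\zeta=(1-\pi_*)/(1+\pi_*)$ and $\beta=2/(1+\pi_*)$. Then $|1-\beta p|\leq\zeta$ for all $p\in[\pi_*,1]$. For any $K$, any $P_0\in\cP^\circ$ and any bounded $g$, the second expression for $Q$ gives
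\[
Q\big(a_g-\beta\{g-\psi(g)\}\big)=\EE_0\left[(1-\beta\pi_X)^2\frac{\{g(Y)-\mu_X(g)\}^2}{\pi_X}\right]+(1-\beta)^2\Var(\mu_X(g))\leq\zeta^2\nu_{P_0}^2(g).
\]
In \eqref{eq:finite}, take $\alpha_j=\beta\{\tilde g_j-\psi(\tilde g_j)\}$, where $\tilde g_j$ is a smooth approximation of $g_j$ that does not depend on $P_0$. The functions $v_j=f_0\alpha_j$ have $(s)$-norms bounded uniformly over $\cP^\circ$, and
\[
Q(a_{g_j}-\alpha_j)^{1/2}\leq\zeta\,\nu_{P_0}(g_j)+C\|\tilde g_j-g_j\|.
\]
Recall that $\sum_jw_j\nu_{P_0}^2(g_j)=\int_0^1\nu_{P_0}^2(g_t)\,dt$. Let $n\to\infty$, then $\tilde g_j\to g_j$, and then $\ell_0\to\infty$. This gives
\[
\limsup_{n\to\infty}\sup_{P_0\in\cP^\circ}\left\{\overline\Gamma_n(P_0)-\zeta^2\int_0^1\nu_{P_0}^2(g_t)\,dt\right\}\leq0.
\]
The same argument with one direction applies to $\Gamma_n(P_0,g_t)$. Since $\nu_{P_0}^2(g_t)\geq\kappa^2t(1-t)$, both upper limits in the theorem are at most $\zeta^2$.

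For the reverse bound, let $K=2$. Divide $[0,1]$ into $2n$ equal intervals, and let $\sigma$ equal $+1$ and $-1$ on them alternately. Integration by parts shows that $|\int\sigma w|\leq C/n$ whenever the supremum norm and the total variation of $w$ are at most $C$. Under $P_0$, let $Y$ be uniform, let $X=1$ exactly when $\sigma(Y)=1$, and let $(\pi_1,\pi_2)=(\pi_*,1)$. Then $P_0\in\cP^\circ$.

Put $\varphi_t=\zeta\sigma\cdot(g_t-t)$ and estimate $F(t)$ by $T_n(g_t-\varphi_t)$. For every $P\in\cP$, we have $|\psi(\varphi_t)|\leq C/n$. By Lemma~\ref{lem:lin}, uniformly in $t$ and in $P\in U_n(P_0)$, the gain of this estimator is
\[
\nu_{P_0}^2(g_t)-\nu_{P_0}^2(g_t-\varphi_t)+O(n^{-1/4}).
\]
Under $P_0$, we have $\mu_x(g_t)=t+O(1/n)$, and $g_t(Y)-t-\varphi_t(Y)=\beta\pi_X\{g_t(Y)-t\}$ almost surely. Therefore
\[
\nu_{P_0}^2(g_t)=\frac{1+\pi_*}{2\pi_*}\,t(1-t)+O(1/n),\qquad
\nu_{P_0}^2(g_t-\varphi_t)=\frac2{1+\pi_*}\,t(1-t)+O(1/n).
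\]
The ratio of the second leading term to the first is $4\pi_*/(1+\pi_*)^2=1-\zeta^2$. The relative gain thus tends to $\zeta^2$, both for each $t\in(0,1)$ and after integration.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Beaumont, J.-F. (2008). A new approach to weighting and inference in sample surveys. \emph{Biometrika} 95, 539--553.
\item Berrett, T. B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.
\item Blanchet, J., Chen, H., Lu, Y. and Ying, L. (2023). When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. arXiv:2305.16527.
\item Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. \emph{Biometrika} 62, 121--128.
\item Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. \emph{Ann. Statist.} 34, 169--201.
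\item DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.
\item Falk, M. (1983). Relative efficiency and deficiency of kernel type estimators of smooth distribution functions. \emph{Statist. Neerlandica} 37, 73--83.
\item Gharbi, R., Jedidi, W., Khardani, S. and Ouimet, F. (2025). A Bernstein polynomial approach for the estimation of cumulative distribution functions in the presence of missing data. arXiv:2510.07235.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Golubev, G. K. and Levit, B. Y. (1996). On the second order minimax estimation of distribution functions. \emph{Math. Methods Statist.} 5, 1--31.
\item Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66, 315--331.
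\item Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.
\item Leblanc, A. (2012). On estimating distribution functions using Bernstein polynomials. \emph{Ann. Inst. Statist. Math.} 64, 919--943.
\item Levit, B. Y. (1980). On the second order asymptotically minimax estimates. \emph{Teor. Veroyatnost. i Primenen.} 25, 561--576.
\item Oates, C. J., Girolami, M. and Chopin, N. (2017). Control functionals for Monte Carlo integration. \emph{J. R. Stat. Soc. B} 79, 695--718.
\item Reiss, R.-D. (1981). Nonparametric estimation of smooth distribution functions. \emph{Scand. J. Statist.} 8, 116--119.
\item Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.
\end{list}

\end{document}
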